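# How Many Regressions Does a Cluster-Robust Standard Error Need When Controls Are Many?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many controls, the bias-corrected cluster-robust variance estimator is defined by a linear system with one unknown for each within-cluster pair of observations. We ask how much of this computation can be avoided. We consider procedures that see the controls only through the OLS output, the cluster leverage matrices and $r$ successive rounds of auxiliary regressions, with a bounded number of regressions per round. Suppose that clusters have bounded size and leverage at most $h<1/2$, that the errors have covariance at most the identity and bounded fourth moments, and that the coefficients are unrestricted. If the largest cluster share of the residualized regressor is allowed to vanish slowly enough, the asymptotic minimax error for the normalized variance of the OLS coefficient is exactly $\frac12\big(\frac{h}{1-h}\big)^{2r+1}$. Hence no bounded number of regressions gives uniformly consistent standard errors. Two regressions per round attain the bound. Any diverging number of regressions suffices for consistency, even without the leverage matrices.

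## 1 Introduction

Applied researchers routinely report clustered standard errors for the coefficient $\beta$ in a model of the form

$$y=x\beta+W\gamma+u, \tag{1}$$

where $x\in\mathbb R^n$ is the regressor of interest and $W$ is an $n\times K$ matrix of controls. When $K$ is large, the formula of Liang and Zeger (1986) is in general inconsistent. D'Adamo (2018), building on Cattaneo, Jansson and Newey (2018, CJN hereafter), gives a correction that places no restriction on $\gamma$. He stresses that it averages residual products across clusters, whereas the correction of Bell and McCaffrey (2002) works one cluster at a time. The price is a linear system with at least $n$ unknowns.

That price has shaped the later literature. Kolesár, Min, Wang and Zhang (2026) set this type of estimator aside partly because of its cost, and Chen (2026) solves a related system iteratively. Jing and Mikusheva (2026) study it as the minimum norm quadratic unbiased estimator of Rao (1970) and compute it by conjugate gradients. Each of their iterations takes $2n$ regressions on the controls.

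This paper determines how many regressions are needed when clusters have bounded size and leverage at most $h<1/2$. Put $\theta=h/(1-h)$ and scale the error covariance to be at most the identity. We first show that every procedure using $r$ rounds of boundedly many auxiliary regressions has worst-case asymptotic error at least $\theta^{2r+1}/2$. The procedure may be nonlinear and randomized, and it may use exact arithmetic. We then give an estimator that attains this bound with $2r$ regressions, given the leverage matrices. Finally, we show that any diverging number of regressions yields consistency without those matrices.

The lower bound has three restrictions. It concerns procedures that use the controls only by regressing on them. It uses the fact that the coefficients are unrestricted. It also allows the regressor to be spread over a number of clusters that diverges slowly. The last two features are permitted by D'Adamo's assumptions.

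Our estimators combine familiar devices: iterated bias correction (Cribari-Neto, Ferrari and Cordeiro, 2000), iterated resampling with one draw per level (Davidson and Trokić, 2020), and random probing of large matrices (Hutchinson, 1989; Kline, Saggio and Sølvsten, 2020). With $r=0$ our first estimator is essentially the cluster jackknife, whose conservativeness is established by Hansen (2025).

We know of no earlier lower bound on the number of regressions. The closest observation is that of Chen (2026), who explains why rescaling residuals by leverage cannot remove the bias. Lower bounds for matrix-vector algorithms, such as those of Simchowitz, El Alaoui and Recht (2018) and Dereziński, Epperly and Meyer (2026), concern products with the matrix of the problem itself. Here the system is quadratic in the matrix that can be applied. Our proof uses a pointer-chasing problem in the tradition of Nisan and Wigderson (1993) and Bafna, Ghazi, Golowich and Sudan (2019). A regression conveys an amount of information proportional to $n$, so we need a version that tolerates this much communication, and we prove one.

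Section 2 describes the framework and Section 3 the assumptions. Section 4 states the results and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework and Motivation

We treat the design as fixed. Let $W$ have full column rank, let $M=I-W(W'W)^{-1}W'$, and suppose $Mx\neq0$. Define

$$v=Mx/\|Mx\|,\qquad \hat u=My-vv'y,\qquad \Omega=\mathbb E[uu'].$$

The OLS estimator $\hat\beta$ has variance $\sigma^2/\|Mx\|^2$, where

$$\sigma^2=v'\Omega v$$

is our target. In D'Adamo's notation, $\sigma^2=\Sigma_n/\hat\Gamma_n$.

The observations are partitioned into known clusters. We write $z_g$ for the part of a vector in cluster $g$, $A_{gl}$ for a block of a matrix, $A_{g\cdot}$ for a block row, and $[A]$ for the block-diagonal part. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Put $V=[vv']$, and let $\Phi(A)=[MAM]$ for block-diagonal $A$. The Liang–Zeger estimator of $\sigma^2$ is $\langle V,[\hat u\hat u']\rangle$, and D'Adamo's is

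$$\hat\sigma^2_{\rm CR}=\langle V,\Phi^{-1}[\hat u\hat u']\rangle .$$

His weight matrix $\kappa^{\rm CR}_n$ represents $\Phi^{-1}$.

**Definition.** An *$(r,q)$-procedure* is given the partition, $K$, $x$, $y$, $Mx$, $My$, $[M]$ and an independent source of randomness. In each of $r$ rounds it chooses at most $q$ vectors $z\in\mathbb R^n$ and receives the residuals $Mz$. Its choices and its output are arbitrary measurable functions of what it has seen so far.

**Example 1. Leverage corrections.** The Liang–Zeger, Bell–McCaffrey and jackknife estimators have $r=0$. So do the leave-out estimators of Kline, Saggio and Sølvsten (2020) and Jochmans (2022). The consistency results for the latter restrict the size of the regression function, which we do not.

**Example 2. The bootstrap.** The wild cluster bootstrap of Cameron, Gelbach and Miller (2008) with $q$ draws is a $(1,q)$-procedure. Each further level of an iterated bootstrap adds a round.

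**Example 3. Absorbed fixed effects.** With several large sets of fixed effects, software usually does not form $M$. It provides a routine for computing $Mz$, and the number of calls is the natural measure of cost.

## 3 Assumptions

Fix an integer $T\ge1$ and constants $\mu\ge3$ and $h\in(0,1/2)$. Recall that $\theta=h/(1-h)<1$.

**Assumption 1.** Clusters have at most $T$ members. The vectors $u_g$ are independent with mean zero, $\Omega\preceq I$, and $\mathbb E(a'u_g)^4\le\mu\|a\|^4$ for all $a$ and $g$.

**Assumption 2.** $M_{gg}\succeq(1-h)I$ for all $g$.

**Assumption 3.** $\max_g\|v_g\|^2\le\Delta$.

Let $\mathcal P_n(\Delta)$ be the set of all partitions, designs, coefficients and error distributions that satisfy these assumptions at sample size $n$. We are interested in $\Delta=\Delta_n\to0$, the usual condition that no cluster dominates. Assumption 2 is the block version of CJN's leverage condition. It implies the high-level conditions on $\kappa_n^{\rm CR}$ in D'Adamo's consistency theorem (Remark 3).

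**Remark 1.** The difficulty of the problem is governed by $h$ rather than $K/n$. Let $K\to\infty$ arbitrarily slowly, and let the controls be dummies for $K$ disjoint pairs of observations drawn at random. Put $x_i=\pm\sqrt{n/K}+\xi_i$ within pairs, with the plus sign for the smaller index, and $x_i=\xi_i$ elsewhere. Let all $\xi_i$ and $u_i$ be independent standard normal, with singleton clusters.

D'Adamo's Assumptions 1–3 hold, and the standardized controls have unit second moments. Yet $\Sigma_n\to_p3$, while by his Corollary 1 the Liang–Zeger estimator tends to $2$. Thus $K/n\to0$ does not suffice for its consistency, contrary to his conjecture. His Theorem 4, which assumes $K^2/n\to0$, also needs an added condition: its proof takes the maximal leverage to be $O_p(K/n)$.

## 4 Main Results

Our first result is the lower bound.

**Theorem 1.** *There is a sequence $\Delta_n^\circ\to0$, depending only on $h$, with the following property. Let $\Delta_n\ge\Delta_n^\circ$, fix $r\ge0$ and $q\ge1$, and put $\varrho=\theta^{2r+1}$. For every sequence of $(r,q)$-procedures, with suprema and infima taken over $\mathcal P_n(\Delta_n)$:*

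*(a) An estimator $\hat\sigma^2$ satisfies $\liminf_n\sup\mathbb E|\hat\sigma^2-\sigma^2|\ge\varrho/2$. Also, $\liminf_n\sup\mathbb P(|\hat\sigma^2-\sigma^2|>b)\ge1/2$ for every $b<\varrho/2$.*

*(b) If $\hat\sigma^2$ is conservative, meaning that $\sup\mathbb P(\hat\sigma^2<\sigma^2-\epsilon)\to0$ for every $\epsilon>0$, then $\sup\mathbb P(\hat\sigma^2>\sigma^2+b)\to1$ for every $b<\varrho$.*

*(c) If an interval $I_n$ satisfies $\liminf_n\inf\mathbb P(\beta\in I_n)\ge1-\alpha$, where $0<\alpha<1$, then along some sequence in $\mathcal P_n(\Delta_n)$ with $\sigma^2\to(1-\varrho)/2$,*

$$\liminf_n\frac{\mathbb E\,|I_n|}{2z_{1-\alpha/2}\,\sigma/\|Mx\|}\ \ge\ \sqrt{\frac{1+\varrho}{1-\varrho}} .$$

The denominator in (c) is the length of the Gaussian interval with known variance. The proof uses only singleton clusters and Gaussian errors.

The idea is as follows. A control that loads on two observations with weights $\sqrt h$ and $\sqrt{1-h}$ leaves one residual direction, with variance $(1-h)\sigma_1^2+h\sigma_2^2$. A change in $\sigma_2^2$ is therefore invisible if $\sigma_1^2$ changes by $-\theta$ times as much. We join $2r+1$ such links into a path, so that the variance at its start can be learned only from its end. The path is then hidden among many others. Each round lets a procedure advance one link from each end, and after $r$ rounds one link is still missing.

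**Remark 2.** D'Adamo's assumptions require $x$ to have a random component and the error variances to be bounded away from zero. Appendix B shows that no $(r,q)$-procedure is consistent under his assumptions either, even when Assumption 2 is added.

### 4.1 An estimator that attains the bound

The argument above suggests working from both ends. Define

$$B=[M]^{-1}M-I,\qquad \Psi(A)=[BAB'].$$

Multiplying a vector by $B$ or by $B'$ takes one regression. Let $S_t$ and $\tilde S_t$ be diagonal matrices that multiply each cluster by a fair random sign, with all signs independent. Starting from $e^{(0)}=[M]^{-1}\hat u$ and $v^{(0)}=v$, compute

$$e^{(t)}=BS_te^{(t-1)},\qquad v^{(t)}=B'\tilde S_tv^{(t-1)},\qquad t=1,\dots,r.$$

With $Q(a,b)=\sum_g(a_g'b_g)^2$, our estimator is

$$\hat\sigma_r^2=\sum_{t=0}^rQ(v^{(t)},e^{(t)})-\sum_{t=1}^rQ(v^{(t-1)},e^{(t)}). \tag{2}$$

It is an alternating sum of Liang–Zeger formulas and an $(r,2)$-procedure. Each chain is drawn only once.

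**Theorem 2.** *Suppose Assumptions 1–3 hold. Then $b_r=v'\Psi^{2r+1}(\Omega)v$ lies in $[0,\theta^{2r+1}]$, and*

$$\mathbb E|\hat\sigma_r^2-\sigma^2-b_r|\le C\sqrt\Delta\,\sum_{k=0}^{2r}(\sqrt3\,\theta)^k,$$

*where $C$ depends only on $T$, $\mu$ and $h$.*

Apply Theorem 2 to $\hat\sigma_r^2-\theta^{2r+1}/2$. Together with Theorem 1(a), this gives the exact minimax error.

**Corollary 1.** *Fix $r\ge0$ and $q\ge2$, and let $\Delta_n^\circ\le\Delta_n\to0$. Then*

$$\lim_{n\to\infty}\ \inf_{(r,q)\text{-procedures}}\ \sup_{\mathcal P_n(\Delta_n)}\mathbb E|\hat\sigma^2-\sigma^2|=\frac12\Big(\frac h{1-h}\Big)^{2r+1}.$$

The limit does not depend on $q$. An extra round multiplies it by $\theta^2$, whereas any fixed number of extra regressions within the existing rounds leaves it unchanged.

The unshifted estimator (2) requires no knowledge of $h$ or of the scale of $\Omega$. It is conservative, and by Theorem 1(b) it has the least possible worst-case overshoot. Its asymptotic bias is below one per cent of $\|\Omega\|$ after 4 regressions when $h=0.2$, after 6 when $h=0.3$, and after 12 when $h=0.4$.

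**Remark 3.** One has $\Phi(A)=[M](A+\Psi(A))[M]$, and $\Psi$ has norm at most $\theta$ by Lemma 1. Hence $\Phi$ is invertible and $\|\kappa_n^{\rm CR}\|_\infty\le T/\{(1-h)(1-2h)\}$. Given the data, the mean of (2) is $\sum_{k\le2r}(-1)^k\langle V,\Psi^k[e^{(0)}e^{(0)\prime}]\rangle$. This converges to $\hat\sigma^2_{\rm CR}$ as $r\to\infty$.

### 4.2 Consistency without the leverage matrices

Granting $[M]$ strengthens Theorem 1, but in Example 3 these matrices may themselves be costly. They can be avoided at a slower rate in $r$. For $r\ge1$, let $\omega=(rT)^{-1/2}$ and draw independent $\xi_1,\dots,\xi_r\sim N(0,I_n)$. Starting from $A_0=0$, put

$$A_t=A_{t-1}+\omega\big(V-\operatorname{sym}[(MA_{t-1}\xi_t)(M\xi_t)']\big),\qquad \check\sigma_r^2=\hat u'A_r\hat u,$$

where $\operatorname{sym}A=(A+A')/2$. This takes $2r$ regressions and stores $O(nT)$ numbers.

**Theorem 3.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $T$ and $\mu$, such that:*

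*(a) Under Assumptions 2 and 3,*

$$\mathbb E|\check\sigma_r^2-\sigma^2|\le C\big(e^{-(1/2-h)\sqrt{r/T}}+\sqrt{r\Delta}\big).$$

*(b) If instead the nonzero eigenvalues of $\Phi$ are at least $\lambda_0>0$, then*

$$\mathbb E|\check\sigma_r^2-\sigma^2|\le\|V\|_F\big(\sqrt n\,e^{-\lambda_0\sqrt{r/T}}+C\sqrt r\,e^{\sqrt{r/T}}\big).$$

By (a), $\check\sigma_r^2$ is uniformly consistent whenever $r\to\infty$ and $r\Delta_n\to0$. So when $\Delta_n^\circ\le\Delta_n\to0$, uniform consistency over $\mathcal P_n(\Delta_n)$ is possible if and only if the budget of regressions diverges.

The eigenvalue condition in (b) is that of Jing and Mikusheva (2026). It allows cluster fixed effects, and they verify it for a class of two-way fixed effects designs. If $\lambda_0$ is fixed and $\sum_g\|v_g\|^4=O(1/n)$, then (b) gives consistency for any $r\to\infty$ with $r=o(\log^2n)$. Their algorithm computes the exact unbiased estimator and also covers large and multi-way clusters, which ours does not.

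## 5 Conclusion

For bounded clusters with leverage below one half and unrestricted coefficients, the cross-cluster correction in D'Adamo's estimator cannot be replaced by a bounded number of regressions. It can be approximated geometrically fast, and Corollary 1 gives the best possible error for each number of rounds.

Three questions remain open. First, a procedure with $k$ regressions in total has at most $k$ rounds, so our results determine the total count only within a factor of two. Second, the lower bound keeps $q$ fixed as $n$ grows. Third, it does not cover regressors that are spread evenly over the whole sample, for which faster convergence in $r$ may be possible.

---

# Appendix

Appendix A states the technical lemmas. Appendix B derives the main results from them, and Appendix C proves the lemmas.

## A Technical Lemmas

The first two lemmas serve the upper bounds. Let $\Psi^*(A)=[B'AB]$ be the adjoint of $\Psi$ on block-diagonal matrices. Both maps preserve positive semidefiniteness.

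**Lemma 1.** *Under Assumption 2, $\Psi$ and $\Psi^*$ have norm at most $\theta$ with respect to both $\|\cdot\|$ and $\|\cdot\|_F$. Moreover, for $0<\omega\le1$ and symmetric block-diagonal $A$,*

$$\|A-\omega\Phi(A)\|\le\big(1-(\tfrac12-h)\omega+\tfrac13\omega^2\big)\|A\|.$$

**Lemma 2.** *If the blocks $z_g$ are independent with mean zero and $H$ is symmetric, then $\operatorname{Var}(z'Hz)\le2\sum_g\mathbb E\|z_g\|^4\,\|H_{g\cdot}\|_F^2$.*

The third lemma concerns a game with $L=2r+1$ players. Player $j$ holds an input $X_j$ that includes a uniform random permutation $\pi_j$ of $\{1,\dots,m\}$. A point $s\in\{1,\dots,m\}$ and a function $f:\{1,\dots,m\}\to\{\pm1\}$ are also uniform, and $X_1,\dots,X_L,s,f$ are independent.

In round 0 each player posts a function of his input on a board, after which $s$ and $f$ are posted. In each of rounds $1,\dots,r$ the players simultaneously post functions of their own input and the board. Messages may be real vectors. Let $\mathcal F$ be the final board, and let $\tau=f(\pi_L\circ\dots\circ\pi_1(s))$.

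**Lemma 3.** *Fix $r$ and $C$. Uniformly over games in which the mutual information satisfies $I(\pi_j;\mathcal F)\le Cm$ for all $j$, we have $\mathbb E\,|\mathbb E[\tau\mid\mathcal F]|\to0$ as $m\to\infty$.*

The fourth lemma supplies a small random rotation that limits what an exact regression can reveal. For even $N$, let $g_\lambda(R)\propto\exp(\lambda N\operatorname{tr}R)$ be a probability density with respect to Haar measure on $SO(N)$.

**Lemma 4.** *(a) For every $\epsilon\in(0,1]$ there is $\lambda>0$ such that $R\sim g_\lambda$ satisfies $\mathbb P(\|R-I\|>\epsilon)\to0$ as $N\to\infty$.*

*(b) Let $U$ be Haar distributed on $SO(N)$. Let $\mathcal R$ record $k<N-1$ products $Ua$ or $U'a$, each chosen as a function of the earlier answers. Then for every $\Pi\in SO(N)$,*

$$\mathbb E[g_\lambda(\Pi'U)\mid\mathcal R]\le e^{2\lambda N(k+1)}.$$

The last lemma gives the hard designs.

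**Lemma 5.** *Fix $r$, $q$, $p\in(0,h)$, $\delta,\eta\in(0,\frac12)$ and an odd integer $D\ge1/(h-p)$. For all large $n$ there is a prior on $\mathcal P_n(1/D)$, carrying a fair random sign $\tau$, such that:*

*(i) Clusters are singletons, errors are Gaussian with variances in $[\frac12-\delta,\frac12+\delta]$, $Mx=x$, $\|x\|=1$, and*

$$\sigma^2=\tfrac12+\tau\delta\Big(\frac p{1-p}\Big)^{2r+1}.$$

*(ii) For the output $O$ of any $(r,q)$-procedure, the law of $(\tau,x'u,O)$ is within $2\eta$ in total variation of the product of the law of $(\tau,x'u)$ with some law for $O$.*

## B Proof of Main Results

### B.1 Proof of Theorem 1

For each $(r,q)$, apply Lemma 5 with $p\uparrow h$, $\delta\uparrow\frac12$, $\eta\downarrow0$ and $D\uparrow\infty$, all sufficiently slowly in $n$. This gives priors on $\mathcal P_n(\Delta_n^{r,q})$ with $\Delta_n^{r,q}\to0$. Under them $\sigma^2$ equals $\sigma_\tau^2=(1+\tau\varrho_n)/2$, where $\varrho_n\to\varrho$. Choose $\Delta_n^\circ\to0$ that eventually exceeds each of the countably many sequences $\Delta_n^{r,q}$. By Lemma 5(ii), expectations of bounded functions may be computed, up to $o(1)$, as if the output were independent of $(\tau,x'u)$.

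(a) We may truncate $\hat\sigma^2$ to $[0,1]$. Both claims then follow from $|\hat\sigma^2-\sigma_+^2|+|\hat\sigma^2-\sigma_-^2|\ge\varrho_n$.

(b) Given $\tau=1$, the event $\hat\sigma^2\ge\sigma_+^2-\epsilon$ has probability tending to one. The same therefore holds given $\tau=-1$, where the event reads $\hat\sigma^2\ge\sigma^2+\varrho_n-\epsilon$.

(c) Take $J=\hat\beta-I_n$ as the output. Since $\hat\beta-\beta=x'u$, coverage means $x'u\in J$. An interval of length $\ell$ has $N(0,\sigma_+^2)$-probability at most $G(\ell)=\mathbb P(|N(0,\sigma_+^2)|\le\ell/2)$. Coverage given $\tau=1$ therefore implies

$$\mathbb E[G(|J|)\mid\tau=-1]\ge1-\alpha-o(1).$$

As $G$ is increasing and concave, $\mathbb E[|J|\mid\tau=-1]\ge2z_{1-\alpha/2}\sigma_+-o(1)$. Some parameter value with $\tau=-1$ has at least this expected length. ∎

*Proof of Remark 2.* Use Lemma 5 with $r+1$ rounds, keeping $p$ and $\delta$ fixed while $D\to\infty$ and $\eta\to0$ slowly. Replace $x$ by $x^*=\sqrt n\,x+\iota\xi$, where $\xi\sim N(0,I_n)$ and $\iota>0$ is a small constant. Every resulting sequence of models satisfies D'Adamo's Assumptions 1–3, with $\chi_n=1$ and $\mathbb E[\tilde\Gamma_n]\ge\iota^2/2$ in his notation.

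An $(r,q)$-procedure for this model can be run in ours with one extra round, used to obtain $M\xi$. We feed it

$$y^*=y+\iota\xi\hat\beta/\sqrt n=x^*\beta/\sqrt n+W\gamma+(I+\iota\xi x'/\sqrt n)u.$$

Condition on $\xi$, with $\|\xi\|\le2\sqrt n$. The covariance of the last term differs from $\Omega\succeq(\frac12-\delta)I$ by a matrix of rank at most two and norm $O(\iota)$. Its law is thus within $O(\iota)$ of that of $u$ in total variation. The target also changes by $O(\iota)$. For small $\iota$, a consistent procedure would recover $\tau$ with probability $1-O(\iota)-o(1)$, contradicting Lemma 5. ∎

### B.2 Proof of Theorem 2

The bounds on $b_r$ follow from Lemma 1. Let $\tilde e^{(t)}$ and $c^{(t)}$ be the chains started from $[M]^{-1}Mu=(I+B)u$ and from $[M]^{-1}v$, using the same signs as $e^{(t)}$. Then $e^{(t)}=\tilde e^{(t)}-(v'u)c^{(t)}$. Put $E_t=[\tilde e^{(t)}\tilde e^{(t)\prime}]$ and $V_s=[v^{(s)}v^{(s)\prime}]$. These matrices are independent, and $Q(v^{(s)},\tilde e^{(t)})=\langle V_s,E_t\rangle$. Write $k=s+t$.

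*Mean.* Given the past, $E_t$ has mean $\Psi E_{t-1}$ and $V_s$ has mean $\Psi^*V_{s-1}$. Since $[B]=0$, we have $\mathbb EE_0=\Omega+\Psi\Omega$. Hence

$$\mathbb E\langle V_s,E_t\rangle=\langle V,\Psi^k\Omega+\Psi^{k+1}\Omega\rangle\le2\theta^k. \tag{3}$$

In (2) each $k=0,\dots,2r$ occurs once, with sign $(-1)^k$. The means therefore telescope to $\sigma^2+b_r$.

*Fourth moments.* For fair signs $\varepsilon_l$ independent of random variables $Y_l$,

$$\mathbb E\Big(\sum_l\varepsilon_lY_l\Big)^4\le3\,\mathbb E\Big(\sum_lY_l^2\Big)^2\le3\Big(\sum_l(\mathbb EY_l^4)^{1/2}\Big)^2. \tag{4}$$

Let $a$ be a unit vector. Assumption 1 gives $\mathbb E(a'\tilde e_g^{(0)})^4\le\mu(a'M_{gg}^{-1}a)^2\le4\mu$. Also $\sum_l\|B_{gl}'a\|^2\le\theta$. Induction with (4) now gives

$$\mathbb E(a'\tilde e_g^{(t)})^4\le4\mu(3\theta^2)^t,\qquad \mathbb E(a'v_g^{(s)})^4\le3^s\big(a'(\Psi^{*s}V)_{gg}a\big)^2 .$$

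We have $\|\Psi^{*s}V\|\le\theta^s\Delta$ and $\operatorname{tr}\Psi^{*s}V=\langle V,\Psi^sI\rangle\le\theta^s$. By Minkowski's inequality,

$$\max_g\mathbb E\|\tilde e_g^{(t)}\|^4\le C(3\theta^2)^t,\qquad \mathbb E\|V_s\|_F^2=\sum_g\mathbb E\|v_g^{(s)}\|^4\le T(3\theta^2)^s\Delta. \tag{5}$$

*Variance.* The centered variable is $\langle V_s,E_t-\mathbb EE_t\rangle+\langle V_s-\mathbb EV_s,\mathbb EE_t\rangle$.

Given $V_s$, the first term is the sum of the martingale differences $\langle\Psi^{*t}V_s,E_0-\mathbb EE_0\rangle$ and $\langle\Psi^{*(t-i)}V_s,E_i-\Psi E_{i-1}\rangle$ for $1\le i\le t$. The $i$-th is a centered quadratic form in $S_i\tilde e^{(i-1)}$, or in $u$ when $i=0$. Since $\|B\|\le3$, its matrix has Frobenius norm at most $C\theta^{t-i}\|V_s\|_F$.

The second term is the sum of the martingale differences $\langle V_i-\Psi^*V_{i-1},\Psi^{s-i}\mathbb EE_t\rangle$ for $1\le i\le s$. The $i$-th is a centered quadratic form in $\tilde S_iv^{(i-1)}$. Its matrix $H$ satisfies $\|H_{g\cdot}\|_F\le\sqrt T\|H\|\le C\theta^{k-i}$.

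Apply Lemma 2 conditionally on the past, and then use (5):

$$\operatorname{Var}\langle V_s,E_t\rangle\le C\Delta\Big((3\theta^2)^s\sum_{i\le t}(3\theta^2)^i\theta^{2(t-i)}+\sum_{i\le s}(3\theta^2)^i\theta^{2(k-i)}\Big)\le C\Delta(3\theta^2)^k .$$

*Estimation of $\beta$.* The chains $v^{(s)}$ and $c^{(t)}$ are independent of $u$, so

$$\mathbb E\big[(v'u)^2Q(v^{(s)},c^{(t)})\big]\le\langle V,\Psi^k[c^{(0)}c^{(0)\prime}]\rangle\le4\theta^k\Delta.$$

With (3) and the Cauchy–Schwarz inequality, this gives $\mathbb E|Q(v^{(s)},e^{(t)})-\langle V_s,E_t\rangle|\le C\theta^k\sqrt\Delta$; here we may assume $\Delta\le1$. Summing over $k$ completes the proof. ∎

### B.3 Proof of Theorem 3

The map $\Phi$ is self-adjoint with spectrum in $[0,1]$, and $\|\Phi(A)\|\le\|A\|$. Put $\Gamma=\mathrm{Id}-\omega\Phi$. Then $A_t=\Gamma A_{t-1}+\omega V-\omega N_t$, where the $N_t$ are martingale differences. By the Cauchy–Schwarz inequality and Gaussian fourth moments,

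$$\mathbb E\|N_t\|_F^2\le\sum_g\mathbb E\,\|(MA_{t-1}\xi_t)_g\|^2\|(M\xi_t)_g\|^2\le3T\,\mathbb E\|A_{t-1}\|_F^2 .$$

Moreover, $\mathbb EA_t=\omega\sum_{i<t}\Gamma^iV$ and $A_t-\mathbb EA_t=-\omega\sum_{i\le t}\Gamma^{t-i}N_i$. Thus for $t\le r$,

$$\mathbb E\|A_t\|_F^2\le r\|V\|_F^2+\frac3r\sum_{i<t}\mathbb E\|A_i\|_F^2,\qquad\text{and hence}\qquad \mathbb E\|A_t\|_F^2\le e^3r\|V\|_F^2 .$$

The error $\check\sigma_r^2-\sigma^2$ has three parts.

First, substituting $\hat u=Mu-vv'u$ and using Lemma 2 gives

$$\mathbb E|\hat u'A_r\hat u-\langle A_r,\Phi\Omega\rangle|\le C\,\mathbb E\|A_r\|_F\le C\sqrt r\,\|V\|_F.$$

Second, put $H_i=\Gamma^{r-i}\Phi\Omega$. The variable $\langle N_i,H_i\rangle$ is the centered form $\xi_i'MH_iMA_{i-1}\xi_i$, with variance at most $2\|H_i\|^2\,\mathbb E\|A_{i-1}\|_F^2$. Therefore

$$\mathbb E|\langle A_r-\mathbb EA_r,\Phi\Omega\rangle|\le C\sqrt r\,\|V\|_F\max_i\|H_i\|.$$

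Third, $\langle\mathbb EA_r,\Phi\Omega\rangle-\sigma^2=-\langle V,\Gamma^r\Omega\rangle$.

In case (a), Lemma 1 gives $\|\Gamma^kA\|\le e^{1/3-(1/2-h)\omega k}\|A\|$ for $k\le r$. The claim follows because $\omega r=\sqrt{r/T}$, $\operatorname{tr}V=1$ and $\|V\|_F^2\le\Delta$.

In case (b), $\|H_i\|\le(1+\omega)^r\le e^{\sqrt{r/T}}$. If $\Phi A=0$, then $\|MAM\|_F^2=\langle A,\Phi A\rangle=0$, so $\langle A,V\rangle=v'MAMv=0$. Thus $V$ is orthogonal to the kernel of $\Phi$, and $|\langle\Gamma^rV,\Omega\rangle|\le e^{-\lambda_0\omega r}\|V\|_F\sqrt n$. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

Since $\sum_{l\ne g}M_{gl}M_{lg}=M_{gg}-M_{gg}^2\preceq h(1-h)I$,

$$(BB')_{gg}=M_{gg}^{-1}-I\preceq\theta I,\qquad (B'B)_{gg}\preceq(1-h)^{-2}(M_{gg}-M_{gg}^2)\preceq\theta I .$$

So every block row and block column of $B$ has norm at most $\sqrt\theta$, which gives the spectral norm bounds. Next,

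$$\|\Psi A\|_F^2=\sum_g\|B_{g\cdot}AB_{g\cdot}'\|_F^2\le\theta\|BA\|_F^2=\theta\langle AA',[B'B]\rangle\le\theta^2\|A\|_F^2,$$

and the adjoint has the same norm.

For the last claim, let $Z=2M-I$, so that $Z^2=I$ and $(1-2h)I\preceq[Z]\preceq I$. With $G=(I+2[Z])/8$ we have $\Phi(A)=GA+AG+\frac14[ZAZ]$. Hence

$$A-\omega\Phi(A)=(I-\omega G)A(I-\omega G)-\omega^2GAG-\tfrac\omega4[ZAZ].$$

If $-I\preceq A\preceq I$, this matrix lies between plus and minus

$$(I-\omega G)^2+\omega^2G^2+\tfrac\omega4I=I-\tfrac\omega2[Z]+2\omega^2G^2 .$$

Finally, $2\|G\|^2\le9/32<1/3$. ∎

### C.2 Proof of Lemma 2

The terms $z_g'H_{gg}z_g$ and $2z_g'H_{gl}z_l$, $g<l$, are mutually uncorrelated. With $m_g=\mathbb E\|z_g\|^4$, their variances are at most $m_g\|H_{gg}\|_F^2$ and $4\sqrt{m_gm_l}\,\|H_{gl}\|_F^2\le2(m_g+m_l)\|H_{gl}\|_F^2$. Summing gives the claim. ∎

### C.3 Proof of Lemma 3

It suffices to treat an arbitrary sequence of games with $m\to\infty$.

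We first enlarge the board, using the pinning device of Montanari (2008) and Raghavendra and Tan (2012). Let $\ell=\lceil\sqrt m\rceil$. In every round, each player draws $a$ uniformly from $\{0,\dots,\ell-1\}$. He posts $a$ independent uniform points together with the values of his permutation at those points. These random choices become part of his input, and the original messages ignore the additions. The information bounds increase by at most $L(r+1)\ell\log m=o(m)$. By Jensen's inequality it is enough to prove the claim for the enlarged board.

Let $\mathcal F_t$ be the board after round $t$, where $\mathcal F_0$ includes $s$ and $f$. Define the doubly stochastic matrices

$$P_j^t(i,k)=\mathbb P(\pi_j(i)=k\mid\mathcal F_t).$$

Let $\mathrm{kl}_j^t(i)$ be the Kullback–Leibler divergence of row $i$ from the uniform law. Write $|\varphi|_1=m^{-1}\sum_i|\varphi(i)|$. We use three facts.

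*Fact 1.* Given $\mathcal F_t$, the inputs are independent. Moreover, $P_j^t$ is a function of $\mathcal F_{t-1}$ and $X_j$, and of $X_j$ alone if $t=0$. This follows by induction, since given the board each new message is a function of a single input.

*Fact 2.* By subadditivity of entropy,

$$m\,\mathbb E|\mathrm{kl}_j^t|_1\le m\log m-H(\pi_j\mid\mathcal F_t)=m\log m-\log m!+I(\pi_j;\mathcal F_t)\le C'm .$$

Also, by the data processing inequality, a law with divergence $\mathrm{kl}$ from the uniform law gives mass at most

$$(\mathrm{kl}+\log2)/\log A \tag{6}$$

to any set of at most $m/A$ points, where $A>1$.

*Fact 3.* Let $d_{ii'}$ be the total variation distance between the law of $(\pi_j(i),\pi_j(i'))$ given $\mathcal F_t$ and the product of its marginals. Then $\mathbb E\,m^{-2}\sum_{i,i'}d_{ii'}\to0$.

To see this, extend player $j$'s points in round $t$ to an i.i.d. sequence $i_1,i_2,\dots$. Let $H_a$ be the entropy of $\pi_j(i_{a+1})$ given these points, the values $\pi_j(i_1),\dots,\pi_j(i_a)$, and the rest of the board. Under the same conditioning, $\pi_j(i_{a+1})$ and $\pi_j(i_{a+2})$ have mutual information $H_a-H_{a+1}$. The average over $a$ is at most $(\log m)/\ell$, and Pinsker's inequality gives the claim.

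*The backward pass.* Put $f_L=f$ and $f_{j-1}=f_j\circ\pi_j$. We show by induction that

$$\mathbb E|P_j^tf_j|_1\to0\qquad\text{for } j=L-t,\quad t=0,\dots,r. \tag{7}$$

For $t=0$, let $\mathcal G$ be generated by all the inputs. For $t\ge1$, let it be generated by $\mathcal F_{t-1}$ and all inputs except $X_{j+1}$. By Fact 1, $P_j^t$ is $\mathcal G$-measurable.

The conditional mean $\bar f=\mathbb E[f_j\mid\mathcal G]$ is $0$ if $t=0$ and $P_{j+1}^{t-1}f_{j+1}$ otherwise. Hence $\mathbb E|P_j^t\bar f|_1\le\mathbb E|\bar f|_1\to0$ by the induction hypothesis.

The remainder $Y=f_j-\bar f$ is bounded by 2 and satisfies

$$\epsilon_m:=\mathbb E\,m^{-2}\sum_{k,k'}|\operatorname{Cov}(Y_k,Y_{k'}\mid\mathcal G)|\to0 .$$

For $t=0$ this holds by independence of the signs. For $t\ge1$ it holds by Facts 1 and 3, because $f_{j+1}$ is $\mathcal G$-measurable.

Split $P_j^t$ into its entries above $A/m$ and the rest. Each row has at most $m/A$ entries of the first kind. Use (6) for these and a variance bound for the others:

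$$\mathbb E|P_j^tY|_1\le\frac{2(C'+\log2)}{\log A}+A\sqrt{\epsilon_m}.$$

Letting $m\to\infty$ and then $A\to\infty$ proves (7).

*The forward pass.* Put $s_0=s$ and $s_t=\pi_t(s_{t-1})$. Let $\mathcal G_0$ be generated by $f$ and all inputs. For $t\ge1$, let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and all inputs except $X_t$.

Given $\mathcal G_t$, the point $s_t$ is uniform if $t=0$ and has law $P_t^{t-1}(s_{t-1},\cdot)$ otherwise. The divergences $K_t$ of these laws from the uniform law therefore satisfy $K_0=0$ and $K_{t+1}=\mathrm{kl}_{t+1}^t(s_t)$. For any nonnegative $\mathcal G_t$-measurable function $\varphi$, (6) gives

$$\mathbb P\big(\varphi(s_t)>A|\varphi|_1\ \big|\ \mathcal G_t\big)\le(K_t+\log2)/\log A. \tag{8}$$

By Fact 1 we may take $\varphi=\mathrm{kl}_{t+1}^t$. Fact 2 and induction then give $K_t=O_p(1)$ for all $t\le r$.

Finally, take $\varphi=|P_{r+1}^rf_{r+1}|$, which is $\mathcal G_r$-measurable and bounded by one. Since $r+1=L-r$, (7) and (8) give $\mathbb E\varphi(s_r)\to0$. But $\varphi(s_r)$ is the absolute value of the mean of $\tau$ given $\mathcal F_r$ and all inputs except $X_{r+1}$. Jensen's inequality completes the proof. ∎

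### C.4 Proof of Lemma 4

(a) Write the eigenvalues as $e^{\pm i\phi_l}$, with $\phi_l\in[0,\pi]$ and $l\le N/2$. Weyl's formula (Meckes, 2019, Theorem 3.1) states that under Haar measure the angles have joint density proportional to $\prod_{l<l'}(\cos\phi_l-\cos\phi_{l'})^2$. Under $g_\lambda$, the density of $\phi_1$ given the other angles is therefore proportional to

$$e^{2\lambda N\cos\phi}F(\phi),\qquad F(\phi)=\prod_{l>1}(\cos\phi-\cos\phi_l)^2\le2^N.$$

We have $|\cos\phi-\cos\phi_l|\ge2\sin^2((\phi-\phi_l)/2)$, and the logarithm of the right side is integrable uniformly in $\phi_l$. By Jensen's inequality, the average of $F$ over $[0,\epsilon/2]$ is at least $e^{-C_\epsilon N}$. Hence

$$\mathbb P(\phi_1>\epsilon)\le\frac{2\pi}\epsilon\exp\Big\{N\Big(\log2+C_\epsilon-2\lambda\big(\cos\tfrac\epsilon2-\cos\epsilon\big)\Big)\Big\}.$$

For large $\lambda$ this is exponentially small in $N$. A union bound and $\|R-I\|\le\max_l\phi_l$ give the claim.

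(b) Record an answer $U'a=b$ as $Ub=a$. The record then fixes $U$ on a subspace $\mathcal S$ of dimension at most $k$. By invariance of Haar measure and induction on the number of products, $U$ is conditionally uniform among the elements of $SO(N)$ with that restriction to $\mathcal S$.

For fixed $\mathcal S$, the possible restrictions partition $SO(N)$ into cosets. Any coset is carried onto any other by left multiplication by a rotation $R_0$ that is a product of at most $k+1$ reflections. Since $R_0-I$ has rank at most $k+1$ and norm at most 2,

$$|\operatorname{tr}\Pi'R_0U-\operatorname{tr}\Pi'U|\le2(k+1).$$

So the means of $g_\lambda(\Pi'U)$ over any two cosets differ by a factor of at most $e^{2\lambda N(k+1)}$. These means average to one, and the bound follows. ∎

### C.5 Proof of Lemma 5

**The design.** Let $L=2r+1$, $\vartheta=p/(1-p)$ and $n_j=(D-1)^j$. Divide the sample into levels $j=0,\dots,L$. Level $j$ has $m$ groups, each made of $n_j$ cells of $D$ observations. Take $m$ as large as possible. The boundedly many remaining observations have zero regressors and independent $N(0,\frac12)$ errors, and they play no role.

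In each cell, choose an orthonormal basis consisting of the normalized constant vector and $D-1$ contrasts. On level $j$, a vector $z$ then has mean coordinates $z_j^\circ\in\mathbb R^{mn_j}$ and contrast coordinates $z_j^\perp\in\mathbb R^{mn_{j+1}}$, both arranged by group. For $j=1,\dots,L$, call the pair $(z_{j-1}^\perp,z_j^\circ)$ *link $j$*. Its two parts have the same even dimension $N_j=mn_j$.

Given matrices $U_j\in SO(N_j)$ and a level-0 group $s$, let $x$ equal $D^{-1/2}$ on group $s$ and zero elsewhere. Let $W$ span the dummies of the other level-0 groups and, on each link $j$, the subspace

$$\{(\sqrt p\,U_jb,\ \sqrt{1-p}\,b):b\in\mathbb R^{N_j}\}.$$

On link $j$, the matrix $M$ then acts as

$$(z^\perp,z^\circ)\mapsto\Big((1-p)z^\perp-\sqrt{p(1-p)}\,U_jz^\circ,\ \ pz^\circ-\sqrt{p(1-p)}\,U_j'z^\perp\Big). \tag{9}$$

It is the identity on $z_L^\perp$ and on $x$, and it is zero on the other coordinates of $z_0^\circ$.

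The terms in (9) that involve $U_j$ connect different levels, so the leverages depend only on $s$. Each is at most $p(1-1/D)+1/D\le h$. Also $v=x$, so Assumption 3 holds with $\Delta=1/D$.

**The prior.** Draw $s$, permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,m\}$, and $f_L\in\{\pm1\}^m$ independently and uniformly. Joining group $i$ of level $j-1$ to group $\pi_j(i)$ of level $j$ divides the groups into $m$ *paths*. Put $f_{j-1}=f_j\circ\pi_j$, so that each path has one sign, and let $\tau=f_0(s)$.

The errors are independent centered Gaussians. In group $i$ of level $j$ their variance is

$$\tfrac12+(-1)^j\delta\,\vartheta^{L-j}f_j(i). \tag{10}$$

This gives (i).

Let $\Pi_j$ permute blocks of $n_j$ coordinates according to $(\Pi_jb)_i=b_{\pi_j(i)}$. Its determinant is one because $n_j$ is even. Put $U_j=\Pi_jR_j$, where the $R_j\sim g_\lambda$ are independent and the constant $\lambda$ is chosen in Step 2. Finally, with $M^\circ=M-xx'$, choose $\beta$ and $\gamma$ so that

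$$x\beta+W\gamma=n(I-M^\circ)\psi,\qquad \psi\sim N(0,I_n).$$

**Step 1: removing the fitted values.** Replace $y$ by $y^\circ=M^\circ u+n(I-M^\circ)\psi$. Given the design and $u$, this shifts a Gaussian vector by at most $\|u\|/n$ standard deviations. The total variation cost is therefore $o(1)$. After the replacement, $x'u/\sigma$ is standard normal and independent of $(\tau,O)$.

On link $j$, the vector $y^\circ$ equals

$$(\sqrt{1-p}\,U_jb_j,\,-\sqrt p\,b_j)+n(\sqrt p\,U_j\psi_j,\,\sqrt{1-p}\,\psi_j),\qquad b_j=\sqrt{1-p}\,U_j'u_{j-1}^\perp-\sqrt p\,u_j^\circ,$$

where the $\psi_j$ are standard normal and independent of everything else. The remaining coordinates of $y^\circ$ can be simulated from $f_L$ alone. Regard the $\psi_j$ as part of the procedure's randomness. Its initial input can then be generated from $s$, $f_L$ and the vectors $b_j$, $U_jb_j$ and $U_j\psi_j$.

We shall prove that in this modified model

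$$\mathbb E|\mathbb E[\tau\mid O]|\le2\eta+o(1), \tag{11}$$

uniformly over procedures. The left side is the total variation distance between the laws of $O$ given $\tau=1$ and given $\tau=-1$. Each of these laws is then within $\eta+o(1)$ of their average, so (11) implies (ii).

**Step 2: making the links independent.** The law of $b_j$ depends slightly on the signs, because $R_j\ne I$. We confine this dependence to a small fraction of the paths.

Let $\nu=\frac12-\delta$, and write $u$ as the sum of an $N(0,\nu I)$ vector and an independent Gaussian vector $\bar u$. Put

$$c_j=\sqrt{1-p}\,\Pi_j'\bar u_{j-1}^\perp,\qquad d_j=c_j-\sqrt p\,\bar u_j^\circ .$$

Both vectors are indexed by the groups of level $j$. By (10) and $(1-p)\vartheta=p$, every coordinate of $d_j$ has variance $\delta$, whatever the signs. Moreover, $b_j$ is the sum of $d_j+(R_j'-I)c_j$ and an independent $N(0,\nu I)$ vector.

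Let $\Lambda\ge1$ be a constant, fixed below, and let $\epsilon=\sqrt{\nu/2}/\Lambda$. Choose $\lambda$ from Lemma 4(a). Put $Z_j=R_j'-I$ if $\|R_j-I\|\le\epsilon$, and $Z_j=0$ otherwise. Replacing $R_j'-I$ by $Z_j$ in $b_j$ costs $o(1)$ in total variation.

Now represent the $N(0,\nu I)$ term as $\Lambda Z_j\xi_j+\zeta_j$. Here $\xi_j$ is standard normal and, given $R_j$, $\zeta_j$ is an independent Gaussian vector with covariance $\nu I-\Lambda^2Z_jZ_j'\succeq\frac\nu2I$. Then

$$b_j=d_j+\Lambda Z_j\tilde c_j+\zeta_j,\qquad \tilde c_j=\xi_j+c_j/\Lambda. \tag{12}$$

For each path, collect the entries of $(d_j,\tilde c_j)_{j\le L}$ that belong to its groups. Given the permutations and signs, these collections are independent centered Gaussian vectors of fixed dimension, independent of all $(R_j,\zeta_j)$. Their covariance $C_\pm$ depends only on the sign of the path. As $\Lambda\to\infty$, both $C_+$ and $C_-$ converge to the same diagonal matrix $C_0$, whose entries are $\delta$ and 1.

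Let $C_*$ be a slightly smaller multiple of $C_0$, and take $\Lambda$ so large that

$$C_*\preceq C_\pm,\qquad \det C_*\ge(1-\eta)^2\det C_\pm.$$

The density of $N(0,C_\pm)$ is then everywhere at least $1-\eta$ times that of $N(0,C_*)$. We may therefore generate the collections as follows. Each path is independently *hidden* with probability $1-\eta$ and *exposed* otherwise. A hidden path receives an $N(0,C_*)$ vector, whatever its sign. An exposed path receives a draw from the remaining mixture component.

Let $\mathcal E$ list the exposed paths, with their groups, signs and vectors, and let $m'$ be the number of hidden paths. Condition on $\mathcal E$ and on the event that $s$ is hidden, which has probability $1-\eta$. The restrictions of the $\pi_j$ to the hidden groups are then independent uniform bijections. The point $s$ and the hidden values of $f_L$ are uniform. The hidden entries of $(d_j,\tilde c_j)$ are independent of all these and of each other, since $C_*$ is diagonal. By (12), the triples

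$$X_j=(\pi_j,U_j,b_j),\qquad j=1,\dots,L,$$

are independent of each other and of $(s,f_L)$.

**Step 3: the game.** Condition also on the procedure's randomness, and give $X_j$ to player $j$. In round 0 he posts $b_j$, $U_jb_j$ and $U_j\psi_j$. Then $s$ and $f_L$ are posted, and by Step 1 the procedure can start. For each vector $z$ that it submits, player $j$ posts $U_jz_j^\circ$ and $U_j'z_{j-1}^\perp$. By (9), the board determines $Mz$.

This is the game of Lemma 3 on $m'$ points, and $O$ is a function of its final board $\mathcal F$. Each player posts at most $k=2rq+2$ products.

It remains to bound $I(\pi_j;\mathcal F)$. The other inputs, $s$ and $f_L$ are independent of $X_j$, so conditioning on them can only increase this information. Once they are fixed, the board is a function of player $j$'s messages, and each product requested from him is determined by his earlier messages.

Write $N=N_j$. Consider the reference law under which $U_j$ is Haar distributed and $b_j$ is an independent $N(0,I)$ vector. By (12), the Lebesgue density of $b_j$ given $(\pi_j,U_j)$ is at most $(\pi\nu)^{-N/2}$. So, given $\pi_j$, the density of $(U_j,b_j)$ relative to the reference law is at most

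$$g_\lambda(\Pi_j'U_j)\,(2/\nu)^{N/2}e^{\|b_j\|^2/2}.$$

The likelihood ratio of the messages is the conditional mean of this density given the messages, under the reference law. The vector $b_j$ is itself a message, and Lemma 4(b) bounds the conditional mean of the first factor. Mutual information is at most the expected log likelihood ratio against any reference law that does not depend on $\pi_j$. Hence

$$I(\pi_j;\mathcal F)\le2\lambda N(k+1)+\frac N2\log\frac2\nu+\frac12\mathbb E\big[\|b_j\|^2\mid\mathcal E\big].$$

We have $\mathbb E\|b_j\|^2=O(m)$. By Markov's inequality and the law of large numbers, there is a set of values of $\mathcal E$, of probability at least $1-\eta-o(1)$, on which $m'\ge m/2$ and $I(\pi_j;\mathcal F)\le Cm'$ for all $j$. The constant $C$ depends neither on $n$ nor on the procedure. Lemma 3 applies on this set. Adding the probability of its complement and the probability $\eta$ that $s$ is exposed gives (11). ∎
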